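# On the number of segments in descent paths for cubic models with convex constraints

Claude

*Autonomous unpublished manuscript*

The complexity analysis of Cartis, Gould & Toint (2012, *IMA J. Numer. Anal.*, **32**, 1662–1695) assumes that an approximate critical point of a cubic model on a convex set can be reached by a feasible descent path with a uniformly bounded number of line segments. We ask how many segments are really needed. If the model Hessian is bounded and the regularization parameter lies in a fixed positive interval, we show that $O(\epsilon^{-4/3})$ segments, along which the model never increases, reach an $\epsilon$-critical point on any closed convex set. Examples of dimension $O(\epsilon^{-1})$ show that this is optimal up to a power of $\log(1/\epsilon)$. If descent is tested only at the ends of each segment, as in the original assumption, the optimal exponent lies between $1$ and $4/3$, and no uniform bound exists even in the plane. For quadratic functions the optimal exponent is $1$. Finally, under a modified inner stopping rule, one segment per iteration preserves the $O(\epsilon^{-3/2})$ evaluation bound. We count segments, not the work needed to find them.

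*Keywords*: nonconvex optimization; convex constraints; cubic regularization; feasible direction methods; descent paths; worst-case complexity.

## 1. Introduction

Cubic regularization methods (Griewank, 1981; Nesterov & Polyak, 2006; Cartis *et al.*, 2011) owe their $O(\epsilon^{-3/2})$ evaluation complexity to two properties of the step. It is almost critical for the cubic model, and it reduces the model by a multiple of its cubed length. Without constraints, the model decreases along the straight line from the current iterate to a global minimizer, which has both properties. Cartis, Gould & Toint (2012), hereafter CGT, observed that a convex constraint may hide the feasible minimizers behind a ridge. They recovered the bound by assuming that an almost critical point can be reached along a feasible descent path with a uniformly bounded number of segments, and they left the validity of this assumption open.

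Later work bypassed the assumption. Following Birgin *et al.* (2017), Cartis *et al.* (2015) changed the acceptance test so that the route to the trial point no longer matters. Attention then turned to the cost of the subproblem. Kontogiannis *et al.* (2026) show that computing a step that passes the CGT stopping rule is CLS-hard in the binary model. Hamaguchi *et al.* (2026) show that deterministic methods need $\Omega(\epsilon^{-2})$ projections, even for a quadratic objective, to meet a stronger stationarity test than the one used here.

We study the geometric question that remains. *If every search direction may be chosen with complete knowledge of the model and of the feasible set, how many descent segments separate the current iterate from an $\epsilon$-critical point?* The best dimension-free bound that we know of is $O(\epsilon^{-2})$, given by short conditional gradient steps (Lacoste-Julien, 2016; compare CGT, Theorem 4.2). For quadratic programs on polytopes, the potential reduction method of Ye (1998) takes $O(\epsilon^{-1}\log\epsilon^{-1})$ iterations, with a constant that grows with the dimension. The closest lower bound is that of Bach *et al.* (2025), who force the active-set method to visit exponentially many vertices of a concave quadratic program under every pivot rule.

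We prove the following results.

- For cubic models with a bounded Hessian and a regularization parameter bounded above and away from zero, $O(\epsilon^{-4/3})$ monotone segments suffice on every closed convex set (Theorem 3.4).
- On some polytopes of dimension $O(\epsilon^{-1})$, every monotone path needs $\Omega(\epsilon^{-4/3}/\log^6\epsilon^{-1})$ segments (Theorem 4.4). Both bounds also hold for the CGT stopping rule, with $\epsilon$ of the order of the criticality measure at the current iterate.
- CGT test descent only at the ends of each segment. Such paths may still need $\Omega(\epsilon^{-1}/\log^4\epsilon^{-1})$ segments, and no uniform bound holds even in dimension two (Theorem 4.1). For these weaker paths we do not close the gap between the exponents $1$ and $4/3$.
- For any quadratic function with initial optimality gap $\Delta$, at most $1+2\Delta/\epsilon$ segments are needed, whatever its Hessian (Corollary 3.2). The dependence on $\epsilon$ is optimal up to a logarithm.

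Section 2 defines descent paths and bounds the model decrease along them. Short paths are constructed in Section 3, and the lower bounds are proved in Section 4. Section 5 gives a variant of the CGT algorithm whose steps consist of a single segment, and Section 6 concludes.

## 2. Descent paths and the model decrease

We place the current iterate at the origin. Thus $\mathcal F\subseteq\mathbb R^n$ is closed and convex, $0\in\mathcal F$, and the model is

$$m(s)=\langle g,s\rangle+\tfrac12\langle s,Bs\rangle+\tfrac13\sigma\|s\|^3, \tag{2.1}$$

where $B$ is symmetric, $\sigma>0$ and the norm is Euclidean. The criticality of a smooth function $\phi$ at $x\in\mathcal F$ is measured, as in CGT, by

$$\chi_\phi(x)=\max\{-\langle\nabla\phi(x),d\rangle : x+d\in\mathcal F,\ \|d\|\le1\},$$

and $x$ is *$\epsilon$-critical* if $\chi_\phi(x)\le\epsilon$. We write $\chi=\chi_m$ and $\chi_0=\chi(0)$. The CGT stopping rule (their AS7) is

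$$\chi(s)\le\min(\kappa_{\rm stop},\|s\|)\,\chi_0, \tag{2.2}$$

where we take $\kappa_{\rm stop}\in(0,1)$.

DEFINITION 2.1 Let $a,b\in\mathcal F$ and $\psi(t)=\phi(a+t(b-a))$. We call $[a,b]$ a *descent segment* for $\phi$ if $\psi'\le0$ on $[0,1]$, and a *weak descent segment* if

$$\psi(1)\le\psi(0),\qquad \psi'(0)\le0\qquad\text{and}\qquad\psi'(1)\le0.$$

A *(weak) descent path* is a finite chain of (weak) descent segments. Unless stated otherwise, $\phi=m$.

A feasible descent direction method traces a descent path if its line searches never pass a local minimizer. Every descent path is a weak descent path. Assumption AS8 of CGT states that a step satisfying (2.2) is joined to the origin by a weak descent path with at most $\bar\ell$ segments, for a constant $\bar\ell$.

We first describe the model along a line. Let $\|u\|=1$, $r(t)=\|a+tu\|$ and $\nu=r'$. Wherever $r>0$, differentiation gives

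$$\nu=\frac{\langle a+tu,u\rangle}{r}\in[-1,1],\qquad \nu'=\frac{1-\nu^2}{r},\qquad \frac{d^3}{dt^3}\,m(a+tu)=\sigma(3\nu-\nu^3). \tag{2.3}$$

The third derivative does not involve $g$ or $B$. It therefore forces a minimum decrease on every descent segment.

LEMMA 2.2 Let $[a,b]$ be a descent segment of length $h>0$, and let $D=m(a)-m(b)$.

(i) If $\|s\|\le R$ on $[a,b]$, then $D\ge\sigma h^4/(7680R)$.

(ii) If $\|s\|\ge r_->0$ on $[a,b]$, then $\|a\|-\|b\|\le h^2/r_-+30D/(\sigma h^2)$.

*Proof.* Let $u=(b-a)/h$ and $\varphi(t)=m(a+tu)$. Suppose that $\nu$ has constant sign and $|\nu|\ge\nu_0$ on $[t_0,t_0+l]\subseteq[0,h]$. By (2.3), $\varphi'''$ has constant sign there and $|\varphi'''|\ge2\sigma\nu_0$. On this interval, the function $\theta(t)=(t-t_0)^2(t_0+l-t)^2$ has integral $l^5/30$ and satisfies $|\theta''|\le2l^2$. Integrating by parts twice and using $\varphi'\le0$, we obtain

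$$\frac{2\sigma\nu_0l^5}{30}\le\Big|\int\theta\varphi'''\Big|=\Big|\int\theta''\varphi'\Big|\le2l^2D .$$

Hence $D\ge\sigma\nu_0l^3/30$.

For (i), note that $\langle a+tu,u\rangle$ increases at unit rate. It therefore has constant sign and modulus at least $h/4$ on the first or the last quarter of $[0,h]$. We take $l=h/4$ and $\nu_0=h/(4R)$.

For (ii), let $\nu_0=(\|a\|-\|b\|)/h-h/r_-$, which we may assume positive. The mean of $\nu$ on $[0,h]$ is $(\|b\|-\|a\|)/h$, and $0\le\nu'\le1/r_-$. Thus $\nu\le-\nu_0$ on $[0,h]$, and we take $l=h$. □

CGT (Lemma 4.6) show that a weak descent path with $\ell$ segments from $0$ to $s$ gives $-m(s)\ge\frac16\kappa^{\ell-1}\sigma\|s\|^3$, where $\kappa\approx0.0141$. The loss is in fact only quadratic in $\ell$.

LEMMA 2.3 If a weak descent path with $\ell$ segments joins $0$ to $s$, then

$$-m(s)\ge\frac{\sigma\|s\|^3}{6\ell^2}.$$

For each $\ell$, no larger constant is valid for all models and dimensions.

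*Proof.* The trapezoidal rule is exact for the quadratic part of $m$. Evaluating its error on the cubic term gives

$$m(a)-m(b)+\tfrac12\langle\nabla m(a)+\nabla m(b),b-a\rangle=\frac\sigma6(\|b\|-\|a\|)\big(\|a\|^2+\|a\|\|b\|+\|b\|^2-3\langle a,b\rangle\big). \tag{2.4}$$

If $\|b\|\ge\|a\|$, the right-hand side is at least $\frac\sigma6(\|b\|-\|a\|)^3$. Every weak descent segment therefore satisfies $m(a)-m(b)\ge\frac\sigma6\max(0,\|b\|-\|a\|)^3$. These $\ell$ maxima sum to at least $\|s\|$, and the bound follows from the convexity of $t^3$.

For sharpness, take $\mathcal F=\mathbb R^{1+\ell}$, $x_0=0$ and $x_i=(i/\ell,\theta e_i)$ for $1\le i\le\ell$, with $\theta>0$. These points are affinely independent, so a quadratic can take arbitrary values at them and at their pairwise midpoints. Proceeding edge by edge, we choose the quadratic part of $m$ so that the slope of $m$ vanishes at both ends of each $[x_{i-1},x_i]$. By (2.4), each decrease is positive and tends to $\sigma/(6\ell^3)$ as $\theta\to0$, while $\|x_\ell\|\to1$. □

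## 3. Short descent paths

### 3.1 *A penalized step*

Our basic step minimizes the function plus a multiple of the gauge of the feasible set, over the points reachable by steady descent. The device is related to the variational principle of Ekeland (1974) and to the contracted domains of Doikov & Nesterov (2023).

LEMMA 3.1 Let $\phi$ be twice continuously differentiable, $x\in\mathcal F$ and $\chi_\phi(x)>\tau>0$. Let $\mathcal D$ be a compact convex subset of the unit ball with $0$ in its interior. Suppose that, whenever $d\in\mathcal D$ and $[x,x+d]$ is a descent segment for $\phi$, the function $\psi(t)=\phi(x+td)$ satisfies

$$\psi''(1)-\psi''(t)\le\tfrac15\tau\|d\|\quad\text{for all }t\in[0,1]. \tag{3.1}$$

Then there is a descent segment $[x,x+d]$ for $\phi$, with $d\in\mathcal D$, for which one of the following holds:

(a) $\chi_\phi(x+d)\le\tau$;

(b) $\phi(x)-\phi(x+d)\ge\tau$;

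(c) $d\in\partial\mathcal D$ and $\phi(x)-\phi(x+d)\ge\frac12\tau\|d\|$.

*Proof.* Let $\mathcal K=\{v: x+v\in\mathcal F,\ \|v\|\le2\}$. Let $\mathcal W$ be the set of pairs $(d,\gamma)\in\mathcal D\times[0,1]$ such that $d\in\gamma\mathcal K$ and

$$\langle\nabla\phi(x+td),d\rangle\le-\tfrac12\tau\gamma\quad\text{for all }t\in[0,1]. \tag{3.2}$$

This set is compact. Let $(d,\gamma)$ minimize $\phi(x+d)+\tau\gamma$ over $\mathcal W$. Then $[x,x+d]$ is a descent segment, and $\|d\|\le2\gamma$.

Since $\chi_\phi(x)>\tau$, some $v\in\mathcal K$ has $\langle\nabla\phi(x),v\rangle<-\tau$. For small $\theta>0$, the pair $(\theta v,\theta)$ lies in $\mathcal W$ and has value below $\phi(x)$. Hence $\gamma>0$ and

$$\phi(x)-\phi(x+d)>\tau\gamma\ge\tfrac12\tau\|d\|.$$

This gives (b) if $\gamma=1$, and (c) if $d\in\partial\mathcal D$.

Assume now that $\gamma<1$ and that $d$ is interior to $\mathcal D$. The pair $(\theta d,\theta\gamma)$ satisfies (3.2) exactly when $\psi'\le-\frac12\tau\gamma$ on $[0,\theta]$. It lies in $\mathcal W$ for $0<\theta\le1$, so minimality gives $\psi'(1)\le-\tau\gamma$. It follows that the pair also lies in $\mathcal W$ for $\theta$ slightly larger than $1$. Thus $\theta=1$ is a local minimizer of $\psi(\theta)+\tau\gamma\theta$, and

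$$\psi'(1)=-\tau\gamma,\qquad\psi''(1)\ge0. \tag{3.3}$$

By (3.1) and (3.3),

$$\psi'(t)=\psi'(1)-\int_t^1\psi''\le-\tau\gamma+\tfrac15\tau\|d\|\le-\tfrac35\tau\gamma\quad\text{for all }t\in[0,1],$$

so (3.2) holds with a uniform margin. For any $v\in\mathcal K$, convexity gives $d+\theta v\in(\gamma+\theta)\mathcal K$. Hence $(d+\theta v,\gamma+\theta)\in\mathcal W$ for small $\theta>0$, and minimality yields

$$\langle\nabla\phi(x+d),v\rangle\ge-\tau\quad\text{for all }v\in\mathcal K.$$

If $x+d+e\in\mathcal F$ and $\|e\|\le1$, then $v=d+e\in\mathcal K$. Using (3.3) again, we get $\langle\nabla\phi(x+d),e\rangle\ge-\tau+\tau\gamma\ge-\tau$. This is (a). □

The quadratic case follows at once.

COROLLARY 3.2 Let $\phi$ be quadratic, $x\in\mathcal F$, $\phi(x)-\inf_{\mathcal F}\phi\le\Delta<\infty$ and $\epsilon>0$. Then a descent path for $\phi$ with at most $1+2\Delta/\epsilon$ segments joins $x$ to an $\epsilon$-critical point.

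*Proof.* Apply Lemma 3.1 repeatedly, with $\tau=\epsilon$ and $\mathcal D$ the unit ball. Condition (3.1) holds because $\psi''$ is constant. Each segment that does not end at an $\epsilon$-critical point reduces $\phi$ by at least $\epsilon/2$. □

### 3.2 *An $O(\epsilon^{-4/3})$ bound for the cubic model*

For the cubic model, taking $\mathcal D$ to be a ball requires a radius of order $\tau^{1/2}$ and leads to the exponent $3/2$. However, (3.1) is one-sided, and by (2.3) it restricts only steps that move away from the origin. We therefore allow steps of length of order $\tau^{1/3}$ and limit their outward motion. The total outward motion is controlled by the total inward motion, which Lemma 2.2(ii) charges to the model decrease.

LEMMA 3.3 Let $x\in\mathcal F$, $0<r_-\le1$, $0<\tau\le30\sigma$ and $E>0$. Suppose that $r_-\le\|s\|\le R$ for all $s\in\mathcal F$ with $m(s)\le m(x)$. Define

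$$h=\Big(\frac{\tau r_-}{30\sigma}\Big)^{1/3}\le1\qquad\text{and}\qquad\delta=\frac{h^2}{r_-}=\frac{\tau}{30\sigma h}.$$

Then a descent path with at most $1+R/\delta+932E/(\tau h)$ segments joins $x$ to a point $y$ such that

$$\chi(y)\le\tau\qquad\text{or}\qquad m(y)\le m(x)-E. \tag{3.4}$$

*Proof.* Start from $y=x$. As long as (3.4) fails, we extend the path by applying Lemma 3.1 at $y$ with

$$\mathcal D=\{d:\|d\|\le h,\ \|y+d\|\le\|y\|+\delta\}.$$

To verify (3.1), consider a descent segment $[y,y+d]$ with $d\in\mathcal D$ and $l=\|d\|>0$. On it, $r\ge r_-$ and the mean of $\nu$ is at most $\delta/l$. Hence $\nu\le\delta/l+l/r_-$, and (2.3) gives

$$\psi'''\le3\sigma l^3\Big(\frac\delta l+\frac l{r_-}\Big)\le\frac{6\sigma h^3}{r_-}\,l=\tfrac15\tau l .$$

This implies (3.1).

Now consider any initial run of segments at whose ends (3.4) fails. Their total decrease is less than $E$. Call a segment *outward* if it increases the norm by exactly $\delta$. By Lemma 3.1, any other segment of the run, with decrease $D$, satisfies

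$$D\ge\tau,\qquad\text{or}\qquad\|d\|=h\ \text{ and }\ D\ge\tfrac12\tau h.$$

There are thus at most $2E/(\tau h)$ such segments. In the first case the norm falls by at most $h=\tau r_-/(30\sigma h^2)\le D/(\sigma h^2)$. In the second case $\delta\le D/(\sigma h^2)$, and by Lemma 2.2(ii) the norm falls by at most $\delta+30D/(\sigma h^2)$. In both cases it falls by at most

$$\frac{31D}{\sigma h^2}=\frac{930\,\delta D}{\tau h}.$$

Since the norm stays in $[0,R]$, the number of outward segments is at most $R/\delta+930E/(\tau h)$. Adding the two counts and one final segment gives the result. □

We now make the following assumption on the model.

**A1.** $\|B\|\le\kappa_{\rm B}$ and $0<\sigma_{\min}\le\sigma\le\sigma_{\max}$.

THEOREM 3.4 Suppose that A1 holds and that $0<\epsilon\le\min(1,\chi_0)$. Then a descent path with at most $C\epsilon^{-4/3}$ segments joins $0$ to a point $s$ such that

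$$\chi(s)\le\epsilon\min(1,\|s\|)\qquad\text{and}\qquad m(s)\le\min\{m(s'):s'\in\mathcal F,\ \langle g,s'\rangle\le0\}. \tag{3.5}$$

The constant $C$ depends only on $\kappa_{\rm B}$, $\sigma_{\min}$ and $\sigma_{\max}$.

*Proof.* Let $s_1$ attain the minimum in (3.5), chosen with $\langle g,s_1\rangle<0$ if possible. The derivative of $m(ts_1)$ is convex in $t\ge0$ and nonpositive at $t=0$ and $t=1$. Hence $[0,s_1]$ is a descent segment. If $\langle g,s_1\rangle<0$, then $s_1$ is a local minimizer of $m$ on $\mathcal F$, so $\chi(s_1)=0$ and we are done.

Otherwise, $\langle g,s\rangle\ge0$ on $\mathcal L=\{s\in\mathcal F:m(s)\le m(s_1)\}$. Let $\Gamma=1+\kappa_{\rm B}+\sigma_{\max}$. If $d$ attains $\chi_0$, then $m(td)\le-t\epsilon+\Gamma t^2$ for $t\in[0,1]$. Hence $m(s_1)\le-\epsilon^2/(4\Gamma)$. It now follows from (2.1) that

$$-m(s)\le\Gamma\|s\|^2\quad\text{and}\quad\|s\|\le R:=\frac{3\kappa_{\rm B}}{2\sigma_{\min}}\qquad\text{for all }s\in\mathcal L. \tag{3.6}$$

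Let $r_j=2^j\epsilon/(2\Gamma)$, and let $J$ be the largest index with $r_J\le1$. We continue the path in stages $j=0,\dots,J$. Stage $j$ starts at a point $x\in\mathcal L$ with $-m(x)\ge\Gamma r_j^2$, which holds for $j=0$ and $x=s_1$. By (3.6), we may apply Lemma 3.3 with

$$r_-=r_j,\qquad\tau=\min(1,\sigma_{\min})\,\epsilon r_j,\qquad E=4\Gamma(1+R^2)r_j^2 .$$

If the stage ends with $\chi(y)\le\tau$, then $y$ satisfies (3.5), because $r_j\le\min(1,\|y\|)$. Otherwise $-m(y)\ge E\ge\Gamma r_{j+1}^2$, and the next stage can start. This second outcome is impossible for $j=J$, since then $E>\Gamma R^2$, contradicting (3.6).

In stage $j$, the numbers $h$ and $\delta$ are of order $\epsilon^{1/3}r_j^{2/3}$ and $\epsilon^{2/3}r_j^{1/3}$. The total number of segments is therefore at most a constant multiple of

$$\sum_{j=0}^J\big(1+\epsilon^{-2/3}r_j^{-1/3}+\epsilon^{-4/3}r_j^{1/3}\big)=O\big(1+\log\epsilon^{-1}+\epsilon^{-1}+\epsilon^{-4/3}\big).\qquad\square$$

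With $\epsilon=\min(1,\kappa_{\rm stop}\chi_0)$, the first part of (3.5) implies (2.2). The second part implies that $s$ is at least as good as the generalized Cauchy step of CGT, since that step has a nonpositive inner product with $g$.

## 4. Lower bounds on the number of segments

### 4.1 *A planar example*

We first show that AS8 cannot be guaranteed even for $n=2$. The idea of tilting a concave quadratic that vanishes on a parabola is taken from Bach *et al.* (2025).

THEOREM 4.1 Let $0<\omega\le1/20$, and let

$$\mathcal F=\{(u,v):u\ge0,\ u^2\le v\le\omega^2\},\qquad m(u,v)=v-u^2-8\omega^2u+\tfrac13\|(u,v)\|^3.$$

Every weak descent path from $0$ to a point satisfying (2.2) has at least $1/(8\sqrt\omega)$ segments.

*Proof.* Let $s=(u,u^2+e)$ and $s'=(u+t,(u+t)^2+e')$ be feasible, so that $e,e'\ge0$ and $\|s\|\le2\omega$. With $\beta=\|s\|(u^2+e)\in[0,2\omega^3]$, we have

$$\langle\nabla m(s),s'-s\rangle=(1+\beta)(t^2+e'-e)-ct,\qquad c=8\omega^2-(2\beta+\|s\|)u\in[4\omega^2,8\omega^2].$$

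At $s=0$ this gives $\chi_0=16\omega^4$. If $u\le\omega/2$, the choice $t=\omega^2$, $e'=0$ gives $\chi(s)\ge2\omega^4>\|s\|\chi_0$. Thus (2.2) requires $u>\omega/2$.

Every vertex $s$ of the path has $m(s)\le0$, and hence $e\le8\omega^3$. If $[s,s']$ is a weak descent segment with $t>0$, then $t^2\le e+8\omega^2t\le16\omega^3$. Each segment therefore increases $u$ by at most $4\omega^{3/2}$. □

Take $f=m$, $x_0=0$, exact Hessians and $\sigma_0=1$ in the algorithm COCARC-S of CGT. Their assumptions AS1–AS6 then hold with constants independent of $\omega$. Yet no first step satisfies both AS7 and AS8 when $\bar\ell<1/(8\sqrt\omega)$.

### 4.2 *A long corridor without approximate critical points*

By Lemma 2.2(i), a long descent path with a small total decrease has many segments. We thus seek a level set shaped like a long corridor, whose approximate critical points all lie at the far end. We first build one for a quadratic.

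Let $L\ge200$ be an integer, $\mu=256^{-L}$ and $N=1/(128\mu)$. For integers $j$, define

$$\alpha(j)=0\ \text{ if }|j|\le1,\qquad\alpha(j)=\min(1,\,256^{|j|-1}\mu)\ \text{ otherwise}.$$

Then $\alpha$ is nondecreasing in $|j|$, equals $1$ for $|j|>L$, and satisfies

$$\begin{aligned}\alpha(j+1)&\le256\,\alpha(j)&&\text{if }j\ge2,\\ \alpha(j-1)&\le\alpha(j)/256&&\text{if }j\ge1\text{ and }\alpha(j)<1,\\ \mu j&\le\alpha(j)/128&&\text{if }2\le j\le N.\end{aligned} \tag{4.1}$$

Let $\Sigma$ be the simplex of probability vectors $w=(w_0,\dots,w_N)$, let $A_{ij}=\alpha(i-j)$, and set

$$q(w)=\tfrac12\langle w,Aw\rangle-\mu\sum_jjw_j,\qquad\Sigma_0=\{w\in\Sigma:q(w)\le1/128\}.$$

The linear term pushes the weight towards index $N$, while the quadratic term keeps it concentrated. Note that $q(e_0)=0$ and that $q\ge-1/128$ on $\Sigma$. For a given $w$, we write

$$p=Aw,\qquad P=\sum_jw_jp_j,\qquad q_j=\frac{\partial q}{\partial w_j}=p_j-\mu j,\qquad G=\sum_jw_j\big(q_j-\min_iq_i\big).$$

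Thus $G=G(w)$ is the largest decrease of the linearization of $q$ over $\Sigma$, and $P\le1/32$ on $\Sigma_0$.

LEMMA 4.2 If $w\in\Sigma_0$ and $w_N\le7/8$, then $G(w)\ge10^{-5}\mu$.

*Proof.* Let $k$ be the smallest index with $\sum_{j\le k}w_j\ge1/8$, and let $k'$ be the largest index with $\sum_{j\ge k'}w_j\ge1/8$. Then $k<N$, $k\le k'$, and the indices in $[k,k']$ carry weight more than $3/4$. The monotonicity of $\alpha$ gives

$$\alpha(j-k)\le8p_j\ \text{ for }j\ge k,\qquad\alpha(k'-j)\le8p_j\ \text{ for }j\le k'. \tag{4.2}$$

Together with the last line of (4.1), this implies

$$\mu\sum_{j\ge k+2}(j-k)w_j\le P/16. \tag{4.3}$$

We first prove that $P\le19G$, distinguishing two cases.

Suppose that $k'\ge k+2$. If $p_j<1/8$, then (4.2) and the second line of (4.1) give $\alpha(j-k-1)\le p_j/32$. For $j\le k$ this uses $k+1-j\le k'-j-1$. If instead $p_j\ge1/8$, then, because $\min_iq_i\le P$,

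$$q_j-\min_iq_i\ge\tfrac18-\tfrac1{128}-\tfrac1{32}\ge\tfrac1{16}.$$

These latter indices therefore carry weight at most $16G$. Hence $p_{k+1}\le P/32+16G$, and (4.3) gives

$$G\ge\sum_jw_jq_j-q_{k+1}=P-p_{k+1}-\mu\sum_j(j-k-1)w_j\ge\tfrac{29}{32}P-16G .$$

Thus $P\le19G$.

Suppose instead that $k'\le k+1$. Then $c=w_k+w_{k+1}>3/4$. Since $A$ is symmetric, nonnegative and zero on the block $\{k,k+1\}$, we have $P\ge2(w_kp_k+w_{k+1}p_{k+1})$. With $\bar k=k+w_{k+1}/c$, it follows that

$$\min_iq_i\le(w_kq_k+w_{k+1}q_{k+1})/c\le\tfrac23P-\mu\bar k.$$

Using (4.3), we obtain

$$G\ge\tfrac13P-\mu\sum_{j\ne k,k+1}(j-\bar k)w_j\ge\tfrac13P-\tfrac1{16}P,$$

and again $P\le19G$.

Now assume that $G<10^{-5}\mu$. By (4.2), $\alpha(j-k)\le8p_j$ for every $j$, so $p_k\le8P\le152G<\mu/2$. If $k\ge1$, then $q_{k-1}-q_k\ge\mu-p_k>\mu/2$, whence $w_{k-1}\le2G/\mu$. Setting $w_{-1}=0$ and using the first line of (4.1), we get

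$$p_{k+1}\le256\,p_k+256\,\mu w_{k-1}\le256\cdot154\,G<\mu/2.$$

Therefore $q_j-q_{k+1}\ge\mu-p_{k+1}>\mu/2$ for all $j\le k$. These indices carry weight at least $1/8$, so $G\ge\mu/16$, a contradiction. □

Position along the corridor is measured by the median $\operatorname{med}(w)$, the smallest index $i$ with $\sum_{j\le i}w_j\ge1/2$. We next show that there are no shortcuts.

LEMMA 4.3 If $w,w'\in\Sigma_0$ and $|\operatorname{med}(w)-\operatorname{med}(w')|>3L$, then

$$\|w-w'\|>\frac1{2\sqrt L}\qquad\text{and}\qquad\langle\nabla q(w),w'-w\rangle\ge\frac45. \tag{4.4}$$

Moreover, every polygonal path in $\Sigma_0$ from $e_0$ to a point with median $N$ has length at least $N/(12L^{3/2})$.

*Proof.* We have $p_j\ge\frac12\alpha(j-\operatorname{med}(w))$ for all $j$. Hence $w$ puts weight at most $2P\le1/16$ outside the window $|j-\operatorname{med}(w)|\le L$. The same holds for $w'$, and the two windows are more than $L$ apart.

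The entries of $w-w'$ in the first window thus sum to at least $7/8$, so $\|w-w'\|\ge\frac78(2L+1)^{-1/2}>1/(2\sqrt L)$. Also $\langle Aw,w'\rangle\ge(15/16)^2$, so

$$\langle\nabla q(w),w'-w\rangle\ge(15/16)^2-\tfrac1{32}-\tfrac1{128}\ge\tfrac45.$$

Finally, a path of length $\Lambda$ splits into at most $1+2\sqrt L\,\Lambda$ pieces of length at most $1/(2\sqrt L)$. Each piece changes the median by at most $3L$. Hence $1+2\sqrt L\,\Lambda\ge N/(3L)$, and the last claim follows because $N\ge6L$. □

These lemmas already show that Corollary 3.2 is nearly sharp. On $\Sigma$ we have $\chi_q\ge G/\sqrt2$. For $\epsilon=\frac12 10^{-5}\mu$, every $\epsilon$-critical point in $\Sigma_0$ therefore has median $N$. By (4.4), a descent path for $q$ from $e_0$ to such a point has at least $N/(3L)=\Omega(\epsilon^{-1}/\log\epsilon^{-1})$ segments, although $\Delta\le1/128$.

### 4.3 *The lower bound for the cubic model*

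The cubic term would overwhelm the slight slope of the corridor. We neutralize it with one extra variable, which places the model close to the "hard case" of trust-region subproblems (Moré & Sorensen, 1983).

THEOREM 4.4 There are absolute constants $c,C>0$ such that the following holds for all sufficiently small $\epsilon>0$. There exist a polytope $\mathcal F\subset\mathbb R^n$ containing $0$, with $n\le C/\epsilon$, and a model (2.1) with

$$\sigma=1,\qquad\|g\|\le1,\qquad\|B\|\le1,\qquad\epsilon\le\chi_0\le C\epsilon,$$

such that, for every point $s\in\mathcal F$ satisfying either $\chi(s)\le\epsilon$ or (2.2),

(i) every descent path from $0$ to $s$ has at least $c\,\epsilon^{-4/3}/\log^6(1/\epsilon)$ segments;

(ii) every weak descent path from $0$ to $s$ has at least $c\,\epsilon^{-1}/\log^4(1/\epsilon)$ segments.

*Proof.* With the notation of Section 4.2, let

$$\varrho=\frac1{6400L}<10^{-6},\qquad\zeta=64\varrho^3\mu,\qquad\epsilon_L=\tfrac12\,10^{-5}\zeta,$$

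and choose the largest $L\ge200$ with $\epsilon_L\ge\epsilon$. The ratio $\epsilon_L/\epsilon_{L+1}$ is bounded. Hence, up to absolute constants,

$$\zeta\asymp\epsilon,\qquad L\asymp\log(1/\epsilon),\qquad N\asymp\epsilon^{-1}L^{-3}. \tag{4.5}$$

*The instance.* Define

$$\xi(w)=\frac\varrho4\Big(w-e_0,\ \mu\sum_jjw_j\Big)\in\mathbb R^{N+2},\qquad\mathcal F=[0,2]\times\xi(\Sigma).$$

The set $\xi(\Sigma)$ contains $0$ and has diameter less than $\varrho/2$. For $s=(z,\xi(w))\in\mathcal F$, let

$$m(s)=64\varrho^3q(w)-\zeta z-\tfrac12\varrho\|s\|^2+\tfrac13\|s\|^3. \tag{4.6}$$

To put this in the form (2.1), let $M_{ij}=1-A_{ij}$. Each row of $M$ has at most $2L+1$ nonzero entries, all in $[0,1]$, so $\|M\|\le3L$. Writing $\xi(w)=(x,u)$, we have on $\Sigma$

$$64\varrho^3q(w)=-256\varrho^2\big(\langle Me_0,x\rangle+u\big)-512\varrho\langle x,Mx\rangle .$$

We use this expression to extend $m$ to $\mathbb R^{N+3}$. Then $\|B\|\le\varrho(1+3072L)\le1$ and $\|g\|\le\zeta+256\varrho^2(3L+1)\le1$. Since $G(e_0)=\mu$, we also have $\zeta\le\chi_0\le2\zeta$.

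*The level set.* Let $s\in\mathcal F$ satisfy $m(s)\le0$, and let $y=\|s\|/\varrho$. Then

$$0\ge m(s)/\varrho^3\ge64q(w)-64\mu\varrho y+\tfrac13y^3-\tfrac12y^2 .$$

Here $64q(w)\ge-1/2$. The polynomial $\frac13y^3-\frac12y^2$ is at least $-1/6$ for $y\ge0$, and at least $y/3$ for $y\ge2$. It follows that

$$\|s\|<2\varrho,\qquad w\in\Sigma_0,\qquad m(s)\ge-\varrho^3. \tag{4.7}$$

In particular, $\|s\|\chi_0\le4\varrho\zeta<\epsilon_L$. Either stopping condition in the theorem therefore implies $\chi(s)\le\epsilon_L$.

*The approximate critical points.* We claim that $m(s)\le0$ and $\chi(s)\le\epsilon_L$ imply $w_N>7/8$. Let $\lambda=\|s\|-\varrho$, so that the last two terms of (4.6) have gradient $\lambda s$.

Increasing $z$ by $1$ is feasible, so $\lambda z\ge\zeta-\chi(s)>0$. Thus $\lambda>0$, and $z^2=\|s\|^2-\|\xi(w)\|^2\ge\frac34\varrho^2$. Reducing $z$ to $0$ is also feasible, so $\lambda z^2-\zeta z\le\chi(s)$. Hence

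$$\tfrac34\lambda\varrho^2\le\epsilon_L+2\varrho\zeta .$$

If $w_N\le7/8$, move $w$ to a vertex $e_i$ that minimizes $q_i$. By Lemma 4.2,

$$\chi(s)\ge64\varrho^3G(w)-\tfrac14\lambda\varrho^2\ge2\epsilon_L-\tfrac13(\epsilon_L+2\varrho\zeta)>\epsilon_L,$$

a contradiction. This proves the claim. Along any path in the theorem, the median must therefore go from $0$ to $N$.

*Descent paths.* Consider a descent path with segment lengths $h_1,\dots,h_\ell$. All its points satisfy (4.7). By Lemma 4.3 and the definition of $\xi$, we have $\sum_ih_i\ge\varrho N/(48L^{3/2})$. Lemma 2.2(i) with $R=2\varrho$ and the convexity of $t^4$ give

$$\varrho^3\ge\sum_{i=1}^\ell\frac{h_i^4}{15360\varrho}\ge\frac1{15360\varrho\,\ell^3}\Big(\frac{\varrho N}{48L^{3/2}}\Big)^4 .$$

Thus $\ell$ is at least a constant multiple of $N^{4/3}L^{-2}$, and (i) follows from (4.5).

*Weak descent paths.* The vertices of a weak descent path satisfy (4.7). Suppose that two consecutive vertices $s$ and $s'$ have medians more than $3L$ apart. We have $|\lambda|\le\varrho$, $\|s\|\le2\varrho$ and $\|s'-s\|\le4\varrho$, so (4.4) gives

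$$\langle\nabla m(s),s'-s\rangle\ge\tfrac45\cdot64\varrho^3-2\varrho\zeta-8\varrho^3>0.$$

This contradicts Definition 2.1. Hence there are at least $N/(3L)$ segments, and (ii) follows from (4.5). □

## 5. A cubic regularization algorithm with one segment per step

Theorems 4.1 and 4.4 show that (2.2) and AS8 can be incompatible. We now show that AS8 can always be met with $\bar\ell=1$ once (2.2) is modified. The resulting evaluation bound has the same order as that of Cartis *et al.* (2015). The difference is that the acceptance ratio of CGT is retained and the model decreases along the whole of each step.

We minimize $f$ over a nonempty closed convex set $\mathcal X$, and we define $\chi_f$ relative to $\mathcal X$.

---

**Algorithm 5.1. Cubic regularization with single-segment steps.**

**Step 0. Initialization.** Choose $x_0\in\mathcal X$, $\epsilon\in(0,1]$, $\sigma_0\ge\sigma_{\min}>0$ and $0<\eta_1\le\eta_2<1<\gamma_1\le\gamma_2$. Set $k=0$.

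**Step 1. Termination.** Stop if $\chi_f(x_k)\le\epsilon$.

**Step 2. Step calculation.** Let $m_k$ be the model (2.1) on $\mathcal F=\mathcal X-x_k$, with $g=\nabla f(x_k)$, $B=B_k$ and $\sigma=\sigma_k$. Let $h_k=\min\big(1,\sqrt{\epsilon/(20\sigma_k)}\big)$. Choose any descent segment $[0,s_k]$ for $m_k$ such that

$$\chi_{m_k}(s_k)\le\tfrac12\epsilon\qquad\text{or}\qquad-m_k(s_k)\ge\tfrac14\epsilon h_k. \tag{5.1}$$

**Step 3. Acceptance.** Let $\rho_k=[f(x_k)-f(x_k+s_k)]/[-m_k(s_k)]$. Set $x_{k+1}=x_k+s_k$ if $\rho_k\ge\eta_1$, and $x_{k+1}=x_k$ otherwise.

**Step 4. Update.** Choose $\sigma_{k+1}$ in $[\sigma_{\min},\sigma_k]$ if $\rho_k\ge\eta_2$, in $[\sigma_k,\gamma_1\sigma_k]$ if $\eta_1\le\rho_k<\eta_2$, and in $[\gamma_1\sigma_k,\gamma_2\sigma_k]$ otherwise. Increase $k$ by one and return to Step 1.

---

We use two assumptions. The second follows from AS5 and AS6 of CGT.

**A2.** The function $f$ is twice continuously differentiable near $\mathcal X$, and $f\ge f_{\rm low}$ on $\mathcal X$.

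**A3.** There is a constant $\kappa_{\rm L}$ such that $\|(\nabla^2f(y)-B_k)s_k\|\le\kappa_{\rm L}\|s_k\|^2$ for all $k$ and all $y\in[x_k,x_k+s_k]$.

THEOREM 5.2 The segment required in Step 2 always exists. If A2 and A3 hold, Algorithm 5.1 stops after at most $C\,(1+f(x_0)-f_{\rm low})\,\epsilon^{-3/2}$ iterations, where $C$ depends only on $\kappa_{\rm L}$, $\sigma_0$, $\sigma_{\min}$, $\eta_1$, $\gamma_1$ and $\gamma_2$.

*Proof.* Apply Lemma 3.1 to $m_k$ at $0$, with $\tau=\epsilon/2$ and $\mathcal D$ the ball of radius $h_k$. Condition (3.1) holds because $\psi'''=2\sigma_k\|d\|^3\le\epsilon\|d\|/10$. Each of the three conclusions of that lemma implies (5.1), which proves existence.

Any step satisfying (5.1) is nonzero, since $\chi_{m_k}(0)>\epsilon$. Lemma 2.3 with $\ell=1$ then gives

$$-m_k(s_k)\ge\tfrac16\sigma_{\min}\|s_k\|^3>0. \tag{5.2}$$

By Taylor's theorem and A3,

$$f(x_k+s_k)-f(x_k)-m_k(s_k)\le\big(\tfrac12\kappa_{\rm L}-\tfrac13\sigma_k\big)\|s_k\|^3 .$$

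Thus $\rho_k\ge1$ when $\sigma_k\ge\frac32\kappa_{\rm L}$, and so $\sigma_k\le\sigma_{\max}:=\max(\sigma_0,\frac32\gamma_2\kappa_{\rm L})$ for all $k$. Assumption A3 also gives $\|\nabla f(x_k+s_k)-\nabla m_k(s_k)\|\le(\kappa_{\rm L}+\sigma_{\max})\|s_k\|^2$. Hence

$$\chi_f(x_k+s_k)\le\chi_{m_k}(s_k)+(\kappa_{\rm L}+\sigma_{\max})\|s_k\|^2 .$$

Suppose that $s_k$ is accepted and that $\chi_f(x_{k+1})>\epsilon$. If the first alternative in (5.1) holds, then $\|s_k\|^2\ge\epsilon/(2\kappa_{\rm L}+2\sigma_{\max})$. By (5.2), $-m_k(s_k)$ is then at least a constant multiple of $\epsilon^{3/2}$. The second alternative gives such a bound directly. Since $f$ decreases by at least $-\eta_1m_k(s_k)$, the number of accepted steps is $O(1+(f(x_0)-f_{\rm low})\epsilon^{-3/2})$. Finally, each rejection multiplies $\sigma_k$ by at least $\gamma_1$, so at most $\log(\sigma_{\max}/\sigma_{\min})/\log\gamma_1$ rejections occur in a row. □

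## 6. Conclusions and perspectives

Without constraints, one descent segment reaches a critical point of the cubic model. With convex constraints, under A1 and with the dimension unrestricted, the worst-case number of descent segments needed for $\epsilon$-criticality is $\epsilon^{-4/3}$ up to logarithmic factors. The corresponding order for quadratics is $\epsilon^{-1}$, so the extra third in the exponent is due to the regularization term. The path assumption of CGT cannot be guaranteed under their stopping rule, but it can be met with a single segment under (5.1).

Several questions remain. For weak descent paths we have only located the exponent in $[1,4/3]$. The correct exponents in fixed dimension, for simple bounds, and under the stopping rule $\chi(s)\le\theta\|s\|^2$ of Cartis *et al.* (2015) are not determined by our examples. Lastly, the step in Lemma 3.1 is defined by a nonconvex problem, and we have not analysed the cost of computing it.

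## References

BACH, E., DISSER, Y., HUIBERTS, S. & MOSIS, N. (2025) An unconditional lower bound for the active-set method in almost-linear programming. arXiv:2507.16648.

BIRGIN, E. G., GARDENGHI, J. L., MARTÍNEZ, J. M., SANTOS, S. A. & TOINT, PH. L. (2017) Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order regularized models. *Math. Program.*, **163**, 359–368.

CARTIS, C., GOULD, N. I. M. & TOINT, PH. L. (2011) Adaptive cubic regularisation methods for unconstrained optimization. Parts I and II. *Math. Program.*, **127**, 245–295, and **130**, 295–319.

CARTIS, C., GOULD, N. I. M. & TOINT, PH. L. (2012) An adaptive cubic regularization algorithm for nonconvex optimization with convex constraints and its function-evaluation complexity. *IMA J. Numer. Anal.*, **32**, 1662–1695.

CARTIS, C., GOULD, N. I. M. & TOINT, PH. L. (2015) Evaluation complexity bounds for smooth constrained nonlinear optimization using scaled KKT conditions, high-order models and the criticality measure $\chi$. Report, available as arXiv:1705.04895.

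DOIKOV, N. & NESTEROV, YU. (2023) Affine-invariant contracting-point methods for convex optimization. *Math. Program.*, **198**, 115–137.

EKELAND, I. (1974) On the variational principle. *J. Math. Anal. Appl.*, **47**, 324–353.

GRIEWANK, A. (1981) The modification of Newton's method for unconstrained optimization by bounding cubic terms. *Technical Report NA/12*. DAMTP, University of Cambridge.

HAMAGUCHI, H., MARUMO, N. & TAKEDA, A. (2026) The $\Omega(\varepsilon^{-2})$ complexity barrier for nonconvex constrained optimization despite higher-order smoothness. arXiv:2612.32206.

KONTOGIANNIS, A., PAGOURTZIS, A. & PANAGEAS, I. (2026) The computational landscape of constrained cubic regularization and quadratic programming. arXiv:2612.28880.

LACOSTE-JULIEN, S. (2016) Convergence rate of Frank–Wolfe for non-convex objectives. arXiv:1607.00345.

MORÉ, J. J. & SORENSEN, D. C. (1983) Computing a trust region step. *SIAM J. Sci. Stat. Comput.*, **4**, 553–572.

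NESTEROV, YU. & POLYAK, B. T. (2006) Cubic regularization of Newton method and its global performance. *Math. Program.*, **108**, 177–205.

YE, Y. (1998) On the complexity of approximating a KKT point of quadratic programming. *Math. Program.*, **80**, 195–211.
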